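# Limit Laws for Impartially Trimmed Wasserstein Distances without Densities

Claude

*Autonomous unpublished manuscript*

**Summary.** The impartially trimmed $L_2$-Wasserstein distance compares two distributions on the line after discarding the proportion $\alpha$ of quantile levels at which they differ most. Its empirical square is known to be asymptotically normal given moments of order greater than four, a smooth density and a continuity condition at the trimming threshold. We obtain the limit law under a tail condition alone, for every $\alpha$ outside an explicit countable set. This set is empty if one distribution is integer valued or has a positive density on its support; when it is not empty, convergence can fail on it. The tail condition follows from moments of order greater than two and can hold without a finite mean. In the one-sample problem we find the necessary and sufficient condition on the sampled distribution for the $\sqrt n$ rate to hold against every target. When the quantile functions have no common jump, we determine exactly when the limit is centered normal.

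*Keywords:* Impartial trimming, similarity, Wasserstein distance, non-Gaussian limits, heavy tails.

## 1. Introduction.

One reason for trimming is to compare data that are far from ideal. Observations may be rounded, a contaminating cluster may lie apart from the bulk, or the tails may be heavy. The asymptotic theory of a trimmed procedure should cover these situations. It should also cover the simplest model in equivalence studies, two distributions that differ by a shift.

Munk and Czado (1998) assessed the similarity of distribution functions $F$ and $G$ by comparing their quantile functions on a fixed central interval. Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán, in *Testing similarity through impartially trimmed Wasserstein distances* (ABCM below; see also Álvarez-Esteban et al. (2008)), let the distributions select the levels to be discarded. Their squared distance is

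$$\tau_\alpha(F,G)=\inf_{h\in\mathcal C_\alpha}\int_0^1\big(F^{-1}(t)-G^{-1}(t)\big)^2h'(t)\,dt, \tag{1}$$

where $\mathcal C_\alpha$ consists of the absolutely continuous $h$ with $h(0)=0$, $h(1)=1$ and $0\le h'\le 1/(1-\alpha)$. This quantity is finite for all $F$ and $G$.

Let $F_n$ be the empirical distribution function of a sample from $F$. Theorem 2.3 of ABCM states that $\sqrt n(\tau_\alpha(F_n,G)-\tau_\alpha(F,G))$ is asymptotically centered normal under three assumptions. Both distributions have a finite moment of order greater than four. The law of $|F^{-1}-G^{-1}|$ has no atom at its $(1-\alpha)$-quantile. Finally, $F$ has a continuously differentiable density $f$ with

$$\sup_x F(x)(1-F(x))\,|f'(x)|/f^2(x)<\infty. \tag{2}$$

Their Theorem 2.4 is the two-sample version. Each of the situations in our first paragraph is excluded.

To our knowledge these assumptions have not been relaxed since. Álvarez-Esteban et al. (2010) used common trimming to assess normality, and Álvarez-Esteban et al. (2012) studied a different functional, in which the distributions are trimmed separately. The theory without trimming has advanced considerably; see Berthet and Fort (2019), Hundrieser et al. (2022) and the survey of del Barrio et al. (2025). That theory concerns convex costs or optimal couplings, whereas (1) leads to a nonconvex cost evaluated along the quantile coupling.

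Closer to our problem is the condition

$$\int_{\mathbb R}\sqrt{F(x)(1-F(x))}\,dx<\infty, \tag{3}$$

which holds if $F$ has a moment of order greater than two. It characterizes weak convergence of $\sqrt n(F_n-F)$ in $L_1$ (del Barrio, Giné and Matrán (1999)). Beare and Kaji (2025) showed that the quantile process converges in $L_1$ if and only if (3) holds and $F^{-1}$ is locally absolutely continuous. For such distributions their theorem offers another route to the asymptotics of (1). Our results also cover distributions whose quantile process does not converge.

We prove the following.

- Under a version of (3) restricted to the part of the line that may escape trimming, the $\sqrt n$ rate holds for every $\alpha\in(0,1)$. An explicit limit law exists unless $\alpha$ belongs to a countable exceptional set (Theorem 2.3). Nothing else is assumed.
- If, moreover, the quantile functions have no common jump, the limit is centered normal except in two explicit cases. Its mean is positive in one and negative in the other (Theorem 2.4).
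- In the one-sample problem, the $\sqrt n$ rate holds for every $G$ if and only if the integral in (3), taken over the unit neighborhood of the support of $F$, is finite. Under the smoothness assumptions of ABCM, (3) is the exact condition on $F$ that replaces their moment assumption, and $G$ needs no moments (Theorem 2.6).
- Exceptional levels cannot be ignored, even for bounded supports (Proposition 2.7).

The proofs use several known ideas. These are the variational formula of Rockafellar and Uryasev (2000) for trimmed averages, the computation of areas between quantile functions through distribution functions, the directional derivative of the $L_1$ norm (Cárcamo (2017)) and the directional delta method (Shapiro (1991)). The additional ingredients are a localized Lipschitz bound and an analysis of the threshold, whose fluctuations contribute to the limit.

Section 2 contains the results and Section 3 gives examples. The longer proofs are in the Appendix.

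## 2. Asymptotics of the impartially trimmed distance.

Fix $\alpha\in(0,1)$ and arbitrary distribution functions $F$ and $G$, with supports $S_F$ and $S_G$. We write $u=F^{-1}$ and $v=G^{-1}$ for the left continuous quantile functions, and $D=u-v$. Lebesgue measure is denoted by $\ell$, and "a.e." always refers to it. We let $f$ and $g$ be the a.e. derivatives of $F$ and $G$, which need not be densities. We also write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

Set $L(s)=\ell\{t\in(0,1):|D(t)|\le s\}$ and

$$c_0=\inf\{s\ge0:L(s)\ge1-\alpha\},\qquad c_1=\inf\{s\ge 0:L(s)>1-\alpha\}.$$

Thus $[c_0,c_1]$ is the set of thresholds $c$ with $L(c-)\le1-\alpha\le L(c)$. With $\phi_c(y)=\min(y^2,c^2)$, the formula of Rockafellar and Uryasev takes the following form.

**PROPOSITION 2.1.** *The function*

$$J(c)=\int_0^1\phi_c(D(t))\,dt-\alpha c^2=\int_0^c2s\,(1-\alpha-L(s))\,ds,\qquad c\ge0, \tag{4}$$

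*has maximum $(1-\alpha)\tau_\alpha(F,G)$, attained exactly on $[c_0,c_1]$.*

PROOF. Fubini's theorem gives the second expression, which identifies the maximizers. For $h\in\mathcal C_\alpha$ put $\theta=(1-\alpha)h'$. Integrating $\theta D^2+(1-\theta)c^2\ge\phi_c(D)$ gives $\int\theta D^2\ge J(c)$. Equality holds if $\theta=1$ on $\{|D|<c\}$ and $\theta=0$ on $\{|D|>c\}$. Such a choice is possible when $c\in[c_0,c_1]$. □

We treat the two sampling schemes together. In the *two-sample problem*, $F_n$ and $G_m$ come from independent i.i.d. samples, $n/(n+m)\to\lambda\in(0,1)$ and $r_n=\sqrt{nm/(n+m)}$. In the *one-sample problem*, $G_m=G$, $\lambda=0$ and $r_n=\sqrt n$. We put

$$Z_n=r_n\big(\tau_\alpha(F_n,G_m)-\tau_\alpha(F,G)\big),\qquad \mathbb B=(\sqrt{1-\lambda}\,B_1,\sqrt\lambda\,B_2),$$

where $B_1,B_2$ are independent Brownian bridges.

Our tail condition involves only quantiles that are close to a quantile of the other distribution at a comparable level. Write $\operatorname{logit}t=\log(t/(1-t))$.

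**DEFINITION 2.1.** *For $\eta>0$ let*

$$M_\eta=\{(s,t)\in(0,1)^2:\ |\operatorname{logit}s-\operatorname{logit}t|\le\eta,\ \ |u(s)-v(t)|\le c_1+\eta\},$$

$$N_F=\bigcup_{(s,t)\in M_\eta}(u(s)-\eta,u(s)+\eta),\qquad N_G=\bigcup_{(s,t)\in M_\eta}(v(t)-\eta,v(t)+\eta).$$

*Condition* (T) *holds if, for some $\eta>0$, we have $\int_{N_F}\sqrt{F(1-F)}\,dx<\infty$ and, in the two-sample problem, also $\int_{N_G}\sqrt{G(1-G)}\,dx<\infty$.*

Taking $\eta=1$ shows that (T) holds whenever each sampled distribution satisfies

$$\mathcal I(F):=\int_{\{x:\ \operatorname{dist}(x,S_F)<1\}}\sqrt{F(x)(1-F(x))}\,dx<\infty. \tag{5}$$

In particular, it holds whenever each of them satisfies (3).

The limit depends on the sets where $F$ agrees with a translate of $G$. For $s\ge0$ and $\sigma\in\{-1,1\}$ define

$$d_s^\sigma(x)=\sigma\big(G(x-\sigma s)-F(x)\big),\qquad E_s^\sigma=\{x:\ d_s^\sigma(x)=0,\ x-\sigma s\in S_G\}.$$

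**DEFINITION 2.2.** *A number $s>0$ is* singular *if $f$ vanishes on a subset of $E_s^{1}\cup E_s^{-1}$ of positive Lebesgue measure. The level $\alpha$ is* exceptional *if $1-\alpha\in\{L(s-),L(s)\}$ for some singular $s$.*

**PROPOSITION 2.2.** *Only countably many sets $E_s^\sigma$ have positive measure, so there are at most countably many exceptional levels. There are none if $f>0$ a.e. on $S_F$, or if $g>0$ a.e. on $S_G$. In particular, there are none if one of the supports is Lebesgue null.*

PROOF. Each level set of $G$ contains at most two points of $S_G$. Hence, for fixed $\sigma$, each $x$ belongs to at most two of the sets $E_s^\sigma$. This gives the first claim.

For the same reason, only countably many $x\in E_s^\sigma$ have $F(x)$ equal to $0$, to $1$, or to a discontinuity point of $u$ or $v$. All other $x\in E_s^\sigma$ satisfy

$$x=u(t),\qquad x-\sigma s=v(t),\qquad\text{where } t=F(x)\in(0,1). \tag{6}$$

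So $E_s^\sigma\setminus S_F$ is countable. Moreover, the derivative of $d_s^\sigma$, where it exists, vanishes at accumulation points of $\{d_s^\sigma=0\}$. Therefore

$$f(x)=g(x-\sigma s)\quad\text{a.e. on }\{d_s^\sigma=0\}. \tag{7}$$

The remaining claims follow. □

We now describe the limit. Let $a,b$ be continuous functions on $[0,1]$ that vanish at $0$ and $1$, with $a\circ F$ and $b\circ G$ integrable. Put

$$w_s^\sigma(x)=\sigma\big(b(G(x-\sigma s))-a(F(x))\big),\qquad \psi(y,w)=(y+w)_+-y_+,$$

$$R(s,z)=\sum_{\sigma=\pm1}\left(\int_{\{d_s^\sigma>0\}}w_s^\sigma\,dx+\int_{\{d_s^\sigma=0\}}\psi(-zf,w_s^\sigma)\,dx\right),$$

and $q(c,z)=z_+(L(c)-1+\alpha)+z_-(1-\alpha-L(c-))$. Define

$$\Psi(a,b)=\frac2{1-\alpha}\ \sup_{c\in[c_0,c_1],\ z\in\mathbb R}\left\{\int_0^cR(s,0)\,ds-cR(c,z)-c\,q(c,z)\right\}. \tag{8}$$

The variable $z$ represents a displacement $z/r_n$ of the threshold $c$.

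If the sampled distributions satisfy (3), formula (8) applies directly to $\mathbb B$. In general $\Psi(\mathbb B)$ means $\lim_k\Psi(\chi_k\mathbb B)$, where the $\chi_k\ge0$ are continuous, have compact support in $(0,1)$ and increase to $1$. The proof of the next theorem shows that, under its assumptions, this limit exists a.s., is integrable and does not depend on the $\chi_k$.

**THEOREM 2.3.** *Assume* (T). *Then $\{Z_n\}$ is bounded in probability. If $\alpha$ is not exceptional, then*

$$Z_n\to_w Z:=\Psi(\mathbb B).$$

To decide when $Z$ is centered normal, set $\delta_F(x)=x-v(F(x))$ on $\{0<F<1\}$ and

$$l_c^F(t)=\frac1{1-\alpha}\int_{u(1/2)}^{u(t)}\delta_F(x)\,I_{(|\delta_F(x)|\le c)}\,dx.$$

Define $\delta_G$ and $l_c^G$ by interchanging $F$ and $G$, and let

$$\Lambda_c(a,b)=-2\int_0^1a\,dl_c^F-2\int_0^1b\,dl_c^G,\qquad W_c=\Lambda_c(\mathbb B).$$

We write $\Lambda_{c-}$ and $W_{c-}$ when the inequalities in the indicators are strict. Under the assumptions of the next theorem, and for $c\le c_1$, these variables are well defined and centered normal. With $U$ uniform on $(0,1)$,

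$$\operatorname{Var}W_c=4(1-\lambda)\operatorname{Var}l_c^F(U)+4\lambda\operatorname{Var}l_c^G(U), \tag{9}$$

the second term being absent in the one-sample problem. We allow normal laws to be degenerate.

**THEOREM 2.4.** *Assume that* (T) *holds, that $\alpha$ is not exceptional, and that $u$ and $v$ have no common discontinuity. Then $Z$ is centered normal if and only if neither of the following occurs.*

(A) *$c_0<c_1$, and there is a discontinuity point $t$ of $u$ (of $u$ or $v$, in the two-sample problem) such that one of $|D(t)|,|D(t+)|$ is at most $c_0$ and the other is at least $c_1$.*

(B) *$c_0>0$, $\ L(c_0-)<1-\alpha<L(c_0)$ and $\ell\{|\delta_F|=c_0\}>0$.*

*In case* (A), *$Z=\max(W_{c_0},W_{c_1-})$ and $EZ>0$. In case* (B), *$EZ<0$. If $L(c_0-)=1-\alpha<L(c_0)$, then $Z=W_{c_0-}$. In all remaining cases $Z=W_{c_0}$.*

Case (A) is the analogue of the non-normal limit found by Stigler (1973) for a mean trimmed at a gap of the support.

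If a distribution has a positive density on its support interval, its quantile function is continuous and no level is exceptional. This gives the following special case.

**COROLLARY 2.5.** *Suppose that $F$ satisfies* (3) *and has a density which is positive on $\{0<F<1\}$. In the two-sample problem suppose the same of $G$; in the one-sample problem $G$ is arbitrary. If $L$ is continuous at $c_0$, then $Z_n\to_w W_{c_0}$.*

Condition (2) makes $(1/f)'$ locally bounded in $\{0<F<1\}$, and so forces $f>0$ there. Corollary 2.5 therefore contains the asymptotic normality in Theorems 2.3 and 2.4 of ABCM, and (9) reduces to their variance.

The next result shows that the tail assumption cannot be weakened as a condition on $F$ alone.

**THEOREM 2.6.** *Consider the one-sample problem, with $F$ and $\alpha\in(0,1)$ fixed. The following are equivalent.*

(a) *$\mathcal I(F)<\infty$.*

(b) *$\{Z_n\}$ is bounded in probability for every $G$.*

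*If $F$ has a density which is continuous and positive on $\{0<F<1\}$, then* (a) *is the same as* (3), *and it is also equivalent to*

(c) *$Z_n$ is asymptotically normal for every $G$ such that $L$ is continuous at $c_0$.*

We do not claim that (T) is necessary for an individual pair $(F,G)$. The other restriction in Theorem 2.3 is explained by our last result.

**PROPOSITION 2.7.** *For every $\alpha\in(0,1)$ there are compactly supported $F$ and $G$ for which, in the one-sample problem, $Z_n$ does not converge in distribution.*

## 3. Examples.

*Heavy tails.* Let $F$ be standard Cauchy and $v=\mu+\theta u$, with $\theta>0$ and $\theta\ne1$. Take $\eta<|\log\theta|$. At both ends of $(0,1)$ we have $|u(t)|\sim\pi^{-1}e^{|\operatorname{logit}t|}$. Hence, as $t\to0$ or $1$ with $|\operatorname{logit}s-\operatorname{logit}t|\le\eta$, the ratio $u(s)/v(t)$ stays away from $1$. It follows that $N_F$ and $N_G$ are bounded, so (T) holds. As $L$ is continuous, $Z_n$ is asymptotically centered normal in both problems, although neither distribution has a mean. In contrast, for $\theta=\mu=1$ the proof of Theorem 2.6 shows that the one-sample $Z_n$ is not bounded in probability.

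*Location shift.* Let $F$ be as in Corollary 2.5 and $G=F(\cdot-\mu)$, with $\mu>0$. This is case (B). Let $B=\sqrt{1-\lambda}B_1-\sqrt\lambda B_2$, which is a Brownian bridge, and $\zeta=B/(f\circ u)$. Formula (18) of the Appendix, with $p=\alpha$ and $j'=0$, gives

$$Z=\frac{2\mu}{1-\alpha}\sup_z\left\{\int_0^1\min(\zeta,z)\,dt-\alpha z\right\}=\frac{2\mu}{1-\alpha}\min_{\ell(A)=1-\alpha}\int_A\frac{B(t)}{f(F^{-1}(t))}\,dt.$$

The second equality is proved as in Proposition 2.1. Since $EZ<0$, the statistic overstates similarity by an amount of the same order as its fluctuations.

*A separated cluster.* Let $G$ be normal and $u=v+\mu I_{(1-\alpha,1)}$, with $\mu>0$. Then $\tau_\alpha(F,G)=0$, $c_0=0$ and $c_1=\mu$. This is case (A), and (19) gives the nondegenerate limit

$$Z=\frac{\mu^2\sqrt{1-\lambda}}{1-\alpha}\,B_1(1-\alpha)_-.$$

*Rounded data.* If $F$ and $G$ are integer valued and satisfy (3), Theorem 2.3 applies for every $\alpha$. Here $f=0$ a.e., so one may take $z=0$ in (8).

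### 3.1. p-value curves

Curves of $p$-values for $H_0:\tau_\alpha(F,G)\ge\Delta_0^2$ can be computed without knowing which case occurs, by the subsampling method of Politis and Romano (1994). Assume (T) and that $\alpha$ is not exceptional, and let $T=\tau_\alpha(F_n,G_m)$.

Take $k\to\infty$ with $k=o(n)$. Form $k$ disjoint blocks in each sample, of sizes $\lfloor n/k\rfloor$ and $\lfloor m/k\rfloor$. Let $T^{(i)}$ be the statistic computed from the $i$-th block or pair of blocks, and $r'$ the corresponding normalizing constant. Put

$$\hat\Phi(x)=\frac1k\sum_{i=1}^kI_{(r'(T^{(i)}-T)\le x)},\qquad \hat P(\Delta_0)=\hat\Phi\big(r_n(T-\Delta_0^2)\big).$$

The $T^{(i)}$ are i.i.d., and $r'(T-\tau_\alpha(F,G))\to0$ in probability. By Theorem 2.3 and Chebyshev's inequality, $\hat\Phi$ converges in probability to the distribution function of $Z$ at each continuity point.

Consequently $\hat P(\Delta_0)$ tends in probability to $0$ if $\tau_\alpha(F,G)<\Delta_0^2$, and to $1$ if $\tau_\alpha(F,G)>\Delta_0^2$. On the boundary it is asymptotically uniform, provided that $Z$ has a continuous distribution function. These statements are pointwise in $(F,G)$.

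## Appendix.

Let $\iota$ be the identity on $[0,1]$. If $H$ and $K$ are distribution functions of laws on $(0,1)$, then $H\circ F$ and $K\circ G$ have quantile functions $u\circ H^{-1}$ and $v\circ K^{-1}$. We write $J_{H,K}$ for the function (4) of this pair.

If $H,K\to\iota$ uniformly, then $u\circ H^{-1}-v\circ K^{-1}\to D$ a.e. The law of its modulus therefore converges weakly to $L$. By Proposition 2.1,

$$\text{the maximizers of }J_{H,K}\text{ eventually lie in any given neighborhood of }[c_0,c_1]. \tag{10}$$

We represent $F_n=H_n\circ F$ and $G_m=K_m\circ G$, where $H_n,K_m$ are independent uniform empirical distribution functions ($K_m=\iota$ in the one-sample problem). By the theorems of Donsker and Skorohod we may work with versions for which

$$\xi_n:=r_n(H_n-\iota,K_m-\iota)\to\mathbb B\quad\text{uniformly, a.s.} \tag{11}$$

When (T) is assumed, fix its $\eta$ and put $C=c_1+\eta$ and $\kappa=\max(2C,C^2/\eta)$. Define

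$$\|(a,b)\|=\int_{N_F}|a\circ F|\,dx+\int_{N_G}|b\circ G|\,dx,$$

$$\omega(H)=\ell\{t:|\operatorname{logit}H^{-1}(t)-\operatorname{logit}t|>\eta/2\}.$$

Let $\mathcal B$ be the space of pairs of continuous functions on $[0,1]$ that vanish at the endpoints and have finite seminorm $\|\cdot\|$. Let $\mathcal D$ be the subspace of $C^1$ pairs with compact support in $(0,1)$. Truncation and smoothing show that $\mathcal D$ is dense in $\mathcal B$. Condition (T) gives $E\|\mathbb B\|<\infty$.

For $(a,b)\in\mathcal D$ and small $\varepsilon>0$, both $\iota+\varepsilon a$ and $\iota+\varepsilon b$ are distribution functions with $\omega=0$. We write $J_\varepsilon=J_{\iota+\varepsilon a,\,\iota+\varepsilon b}$.

**PROOF (of Theorem 2.3).** We first check that

$$\|\xi_n-\mathbb B\|\to0\quad\text{and}\quad r_n(\omega(H_n)+\omega(K_m))\to0\quad\text{in probability.} \tag{12}$$

On $\{|x|\le M\}$ the integrals defining $\|\xi_n-\mathbb B\|$ tend to zero by (11). The rest of the first integral has expectation at most $2\int_{N_F\cap\{|x|>M\}}\sqrt{F(1-F)}\,dx$, which is small for large $M$. The second integral is handled in the same way, and vanishes in the one-sample problem.

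For the second claim, the odds $U_{(i)}/(1-U_{(i)})$ of the uniform order statistics are jointly distributed as $S_i/(S_{n+1}-S_i)$, where the $S_i$ are partial sums of i.i.d. standard exponential variables. Apply the strong law to these sums and to the sums taken in reverse order. This gives

$$\sup_{n^{-3/4}\le t\le1-n^{-3/4}}|\operatorname{logit}H_n^{-1}(t)-\operatorname{logit}t|\to0\quad\text{in probability.}$$

Thus $\omega(H_n)\le2n^{-3/4}$ with probability tending to one, and similarly for $K_m$. This proves (12).

By (10), all the maxima below can eventually be taken over $[0,C]$. Comparing $J_{H_n,K_m}$ with $J$ in Lemma A.1, we get $(1-\alpha)|Z_n|\le\kappa\|\xi_n\|+o_P(1)$. Hence $\{Z_n\}$ is bounded in probability.

Suppose now that $\alpha$ is not exceptional. Lemmas A.1 and A.2 show that $\Psi$ is Lipschitz on $(\mathcal D,\|\cdot\|)$, with constant $\kappa'=\kappa/(1-\alpha)$. It therefore has a unique Lipschitz extension $\bar\Psi$ to $\mathcal B$.

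Since $\psi(y,\cdot)$ is $1$-Lipschitz, formula (8) is continuous for the stronger seminorm $\int|a\circ F|+\int|b\circ G|$. The space $\mathcal D$ is dense for that seminorm in the domain of (8), so $\bar\Psi$ agrees with (8) on the whole domain. As $\|\chi_k\mathbb B-\mathbb B\|\to0$ a.s., the variable $Z$ exists and equals $\bar\Psi(\mathbb B)$. Also $|Z|\le\kappa'\|\mathbb B\|$, so $Z$ is integrable.

Every subsequence has a further subsequence along which (12) holds a.s. Fix an outcome for which $\mathbb B\in\mathcal B$ and both (11) and (12) hold along it. Take any $(a,b)\in\mathcal D$ and put $\varepsilon=1/r_n$. By Lemma A.1,

$$r_n\,|\max J_{H_n,K_m}-\max J_\varepsilon|\le\kappa\|\xi_n-(a,b)\|+o(1).$$

Together with Lemma A.2, this yields

$$\limsup|Z_n-\bar\Psi(\mathbb B)|\le2\kappa'\|\mathbb B-(a,b)\|$$

along the subsequence. The right side can be made arbitrarily small. Hence $Z_n\to Z$ in probability for the versions (11). □

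**LEMMA A.1.** *For distribution functions $H,\tilde H,K,\tilde K$ of laws on $(0,1)$ and $0\le c\le C$,*

$$|J_{H,K}(c)-J_{\tilde H,\tilde K}(c)|\le\kappa\|(H-\tilde H,K-\tilde K)\|+C^2\big(\omega(H)+\omega(\tilde H)+\omega(K)+\omega(\tilde K)\big).$$

PROOF. The points $t$ counted by one of the four terms $\omega$ contribute at most the second summand. Take any other $t$, and put

$$x=u(H^{-1}(t)),\qquad \tilde x=u(\tilde H^{-1}(t)),\qquad y=v(K^{-1}(t)).$$

Let $V_t$ be the interval between $x$ and $\tilde x$.

If $\phi_c(x-y)\ne\phi_c(\tilde x-y)$, then one of $x,\tilde x$, say $x$, is within distance $c$ of $y$. In that case $(H^{-1}(t),K^{-1}(t))\in M_\eta$, so $(x-\eta,x+\eta)\subset N_F$ and

$$|\phi_c(x-y)-\phi_c(\tilde x-y)|\le\kappa\min(|x-\tilde x|,\eta)\le\kappa\,\ell(N_F\cap V_t).$$

The inequality between the outer terms is trivial when the two values of $\phi_c$ coincide.

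Now $u(H^{-1}(t))\le x'$ if and only if $t\le H(F(x'))$. By Fubini's theorem,

$$\int_0^1\ell(N_F\cap V_t)\,dt=\int_{N_F}|H\circ F-\tilde H\circ F|\,dx.$$

The same argument then replaces $K$ by $\tilde K$. □

**LEMMA A.2.** *Let $(a,b)\in\mathcal D$. As $\varepsilon\downarrow0$:*

(i) *$\varepsilon^{-1}(J_\varepsilon(c)-J(c))\to2\int_0^cR(s,0)\,ds-2cR(c,0)$ for every $c\ge0$;*

(ii) *$\varepsilon^{-1}(\max J_\varepsilon-\max J)\to(1-\alpha)\Psi(a,b)$, if $\alpha$ is not exceptional.*

PROOF. Let $D_\varepsilon$ be the difference of the perturbed quantile functions. It equals $D$ outside a fixed compact subset of $(0,1)$, on which both functions are bounded. For $s\ge0$ put

$$R_\varepsilon(s)=\frac1\varepsilon\int_0^1\big[(|D_\varepsilon|-s)_+-(|D|-s)_+\big]\,dt.$$

The identity $\phi_c(y)=2\int_0^c(|y|-s)_+\,ds-2c(|y|-c)_+$ gives

$$\frac{J_\varepsilon(c)-J(c)}\varepsilon=2\int_0^cR_\varepsilon(s)\,ds-2cR_\varepsilon(c). \tag{13}$$

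We have

$$(D(t)-s)_+=\ell\{x:F(x)<t\le G(x-s)\},\qquad(-D(t)-s)_+=\ell\{x:G(x+s)<t\le F(x)\}.$$

The same holds for the perturbed pair, for which $d_s^\sigma$ becomes $d_s^\sigma+\varepsilon w_s^\sigma$. The differences of the corresponding indicators are integrable in $(x,t)$, because $a\circ F$ and $b\circ G$ are integrable. Integrating first in $t$ gives

$$R_\varepsilon(s)=\sum_\sigma\int\psi\big(d_s^\sigma(x)/\varepsilon,\ w_s^\sigma(x)\big)\,dx. \tag{14}$$

Note that $|\psi(y,w)|\le|w|$, and that $\psi$ extends continuously by $\psi(+\infty,w)=w$ and $\psi(-\infty,w)=0$. For bounded $s$, the $w_s^\sigma$ are uniformly bounded and vanish outside a fixed bounded set. So $R_\varepsilon$ is locally uniformly bounded, and dominated convergence applies in (14). It also shows that $R(c,\pm\infty):=\lim_{z\to\pm\infty}R(c,z)$ exist.

Suppose that $s_\varepsilon\to c$ and $(s_\varepsilon-c)/\varepsilon\to z\in[-\infty,\infty]$. We claim that

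$$R_\varepsilon(s_\varepsilon)\to R(c,z)\quad\text{if $z$ is finite, or if $c>0$ is not singular.} \tag{15}$$

Take $x$ such that $G$ is differentiable at $x-\sigma c$. Then $w_{s_\varepsilon}^\sigma(x)\to w_c^\sigma(x)$. Discarding a further null set by (7), there are four possibilities.

- If $d_c^\sigma(x)\ne0$, then $d_{s_\varepsilon}^\sigma(x)/\varepsilon$ tends to infinity with the sign of $d_c^\sigma(x)$.
- If $d_c^\sigma(x)=0$ and $z$ is finite, it tends to $-zg(x-\sigma c)=-zf(x)$.
- If $x\in E_c^\sigma$ and $z=\pm\infty$, it tends to $\mp\infty$, since $g(x-\sigma c)=f(x)>0$ a.e. on $E_c^\sigma$ for nonsingular $c$.
- If $d_c^\sigma(x)=0$ and $x\notin E_c^\sigma$, then $G$ is constant near $x-\sigma c$. So $f(x)=0$, and $d_{s_\varepsilon}^\sigma(x)=0$ eventually.

This proves (15). In particular $R_\varepsilon(s)\to R(s,0)$ for every $s$, and (i) follows from (13).

For (ii), let $c\in[c_0,c_1]$, so that $J(c)=\max J$. With $s_\varepsilon$ as above,

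$$\frac{J_\varepsilon(s_\varepsilon)-\max J}\varepsilon=2\int_0^{s_\varepsilon}R_\varepsilon(s)\,ds-2s_\varepsilon R_\varepsilon(s_\varepsilon)+\frac{J(s_\varepsilon)-J(c)}\varepsilon. \tag{16}$$

The last term is nonpositive. For finite $z$ it tends to $-2c\,q(c,z)$, by (4). Then (16) converges to twice the expression in braces in (8). Choosing $s_\varepsilon=c+\varepsilon z$ proves the lower bound in (ii). For $c=0$ that expression is zero for all $z$, and we choose $s_\varepsilon=0$.

For the upper bound, let $s_\varepsilon$ maximize $J_\varepsilon$. Take a subsequence along which (16) tends to its upper limit. By (10) we may assume that $s_\varepsilon\to c\in[c_0,c_1]$ and $(s_\varepsilon-c)/\varepsilon\to z\in[-\infty,\infty]$. Finite $z$ has just been treated. If $c=0$, the limit is at most $0$, the value of the expression in braces at $c=0$.

Let $c>0$ and $z=+\infty$. If $L(c)>1-\alpha$, the last term of (16) tends to $-\infty$ by (4), while the others stay bounded. If $L(c)=1-\alpha$, then $c$ is not singular and $q(c,z')=0$ for all $z'>0$. By (15), the limit of (16) is at most

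$$2\int_0^cR(s,0)\,ds-2c\lim_{z'\to\infty}R(c,z')\le(1-\alpha)\Psi(a,b).$$

The case $z=-\infty$ is the same, according to whether $L(c-)<1-\alpha$ or $L(c-)=1-\alpha$. □

**PROOF (of Theorem 2.4).** We simplify (8) for $(a,b)\in\mathcal D$ and then extend by continuity.

*The linear part.* If $v$ jumps at $t$, then $u$ is continuous at $t$, and $\{F=t\}$ has at most one point. Hence $v$ is continuous at $t=F(x)$ for all but countably many $x$ in $\{0<F<1\}$. For such $t$, the numbers $G(y)-t$ and $y-v(t)$ have the same sign at every continuity point $y$ of $G$. The same holds with $F$ and $G$ interchanged. Thus, for each $s$,

$$\operatorname{sgn}d_s^\sigma(x)=\operatorname{sgn}(\sigma\delta_F(x)-s),\qquad\operatorname{sgn}d_s^\sigma(y+\sigma s)=\operatorname{sgn}(-\sigma\delta_G(y)-s),$$

a.e. on $\{0<F<1\}$ and on $\{0<G<1\}$, respectively. Since $v$ takes values in $S_G$, the sets $\{d_s^\sigma=0,\ 0<F<1\}$, $\{\sigma\delta_F=s\}$ and $E_s^\sigma$ agree up to null sets. On the rest of $\{d_s^\sigma=0\}$ we have $w_s^\sigma=0$. Therefore

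$$R(s,z)=R^\circ(s)+\sum_\sigma\int_{E_s^\sigma}\psi(-zf,w_s^\sigma)\,dx,$$

where

$$R^\circ(s)=-\int_{\{|\delta_F|>s\}}\operatorname{sgn}(\delta_F)\,a\circ F\,dx-\int_{\{|\delta_G|>s\}}\operatorname{sgn}(\delta_G)\,b\circ G\,dy.$$

By Proposition 2.2, $R(s,0)=R^\circ(s)$ for all but countably many $s$.

For $c>0$, abbreviate $\sum_\sigma\int_{E_c^\sigma}$ to $\int_E$, and write $w$ for $w_c^\sigma$ on $E_c^\sigma$. We have $\operatorname{sgn}(y)\big(\min(|y|,c)-cI_{(|y|>c)}\big)=yI_{(|y|\le c)}$. This and the sign identities give

$$\int_0^cR^\circ(s)\,ds-cR^\circ(c)=\frac{1-\alpha}2\Lambda_c,\qquad c\int_Ew=\frac{1-\alpha}2(\Lambda_c-\Lambda_{c-}). \tag{17}$$

Lemmas A.1 and A.2(i) now show that $|\Lambda_c(a,b)|\le\kappa'\|(a,b)\|$ for all but countably many $c\in(0,C)$. Taking one-sided limits in $c$, this bound holds for $\Lambda_c$ and $\Lambda_{c-}$ whenever $c\le c_1$.

Consequently the total variation measure of $l_c^F$ is dominated by a multiple of the image of $\ell|_{N_F}$ under $F$. So (T) gives $\int\sqrt{t(1-t)}\,|dl_c^F|<\infty$. The same is true for the strict versions and, in the two-sample problem, for $G$. For any $l$ with this integrability property, $\int B\,dl$ converges absolutely for a Brownian bridge $B$. It is centered normal, with variance

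$$\iint(\min(s,t)-st)\,dl(s)\,dl(t)=\operatorname{Var}l(U)$$

by Hoeffding's covariance identity. This proves (9). It also shows that $\int B\,dl$ is nondegenerate unless $dl=0$.

*The contribution of the threshold.* Write $\Psi=\sup_{c\in[c_0,c_1]}\Psi_c$, where $\Psi_c$ is obtained by taking the supremum in (8) over $z$ only. Then $\Psi_0=0=\Lambda_0$.

For $c>0$, put $j=L(c)-L(c-)$ and choose $p\in[0,1]$ with $L(c)-1+\alpha=pj$. Any $p$ is allowed if $j=0$. Let $\rho(y)=(1-p)y_++py_-$. Then

$$q(c,z)=j\rho(-z),\qquad\psi(-zf,w)=pw+\rho(w-zf)-f\rho(-z).$$

With $j'=j-\int_Ef$, (17) yields

$$\Psi_c=(1-p)\Lambda_c+p\Lambda_{c-}-\frac{2c}{1-\alpha}\Gamma_c,\qquad\Gamma_c=\inf_z\left\{\int_E\rho(w-zf)+j'\rho(-z)\right\}. \tag{18}$$

We check that $j'\ge0$, so that $\Gamma_c\ge0$. After removing countable sets, the two sets $E_c^\sigma$ consist of continuity points of $F$ satisfying (6), and so they are disjoint. If $u(t)$ belongs to one of them, then $F(u(t))=t$ and $|D(t)|=c$. Hence $\int_Ef\le\ell\{t:u(t)\in E_c^1\cup E_c^{-1}\}\le j$.

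By (6), we also have $E_c^\sigma\subset N_F$ and $E_c^\sigma-\sigma c\subset N_G$ up to null sets. So $\Gamma_c$, like $\Lambda_c$ and $\Lambda_{c-}$, is continuous on $\mathcal B$. The expressions for $\Psi$ obtained below therefore extend from $\mathcal D$ to $\mathcal B$.

Formula (18) is linear in three situations.

- If both sets $E_c^\sigma$ are null, then $\Gamma_c=0$ and $\Psi_c=\Lambda_c$.
- If $L(c)=1-\alpha$, take $p=0$. Since $c$ is not singular, $f>0$ a.e. on $E_c^\sigma$. Letting $z\to+\infty$ gives $\Gamma_c=0$, so $\Psi_c=\Lambda_c$.
- If $L(c-)=1-\alpha$, take $p=1$ and let $z\to-\infty$. This gives $\Psi_c=\Lambda_{c-}$.

*The case $c_0=c_1=c$.* The list above and the identity $\Psi_0=\Lambda_0$ settle everything except (B). Under (B) we have $0<p<1$ and $EZ=-\frac{2c}{1-\alpha}E\Gamma_c(\mathbb B)$. It remains to show that $\Gamma_c(\mathbb B)$ is not a.s. zero.

Choose $\sigma$ with $\ell(E_c^\sigma)>0$. For $(a,b)=\mathbb B$ we have $w=B\circ F$ on this set, where $B=\sigma(b-a)$ is a Brownian bridge. By (6) there are disjoint bounded sets $A_1,A_2\subset E_c^\sigma$, of positive measure, on whose union $F$ is injective.

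If $\Gamma_c(\mathbb B)=0$, then $(\int_{A_1}w,\int_{A_2}w)$ is a multiple of the nonrandom vector $(\int_{A_1}f,\int_{A_2}f)$. If this happened a.s., a nontrivial linear combination of the two integrals would vanish a.s. That combination is the integral of $B$ against a nonzero signed measure, so it is nondegenerate. This contradiction proves $EZ<0$.

*The case $c_0<c_1$.* Here $L=1-\alpha$ on $[c_0,c_1)$, so $\Psi=\sup_{c_0\le c<c_1}\Lambda_c$. By one-sided continuity, neither $|D(t)|$ nor $|D(t+)|$ ever belongs to $(c_0,c_1)$.

Let $c\in[c_0,c_1)$. If $u$ is continuous at $F(x)$, then $\delta_F(x)=D(F(x))$, and $x$ contributes nothing to $l_c^F-l_{c_0}^F$. If $u$ jumps at $t$, then

$$\int_{\{F=t\}}\delta_F\,I_{(|\delta_F|\le c)}\,dx=\tfrac12\big(\phi_c(D(t+))-\phi_c(D(t))\big).$$

The corresponding statements hold for $G$, with the same right side. Put $k_t=I_{(|D(t+)|\ge c_1)}-I_{(|D(t)|\ge c_1)}$ and

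$$\Lambda'(a,b)=-\frac1{1-\alpha}\left(\sum_{u\text{ jumps at }t}k_t\,a(t)+\sum_{v\text{ jumps at }t}k_t\,b(t)\right).$$

We obtain $\Lambda_c=\Lambda_{c_0}+(c^2-c_0^2)\Lambda'$, and consequently

$$Z=W_{c_0}+(c_1^2-c_0^2)\,\Lambda'(\mathbb B)_+=\max(W_{c_0},W_{c_1-}). \tag{19}$$

The centered normal variable $\Lambda'(\mathbb B)$ is nondegenerate exactly when (A) holds. Then $EZ>0$; otherwise $Z=W_{c_0}$. □

**PROOF (of Theorem 2.6).** Theorem 2.3 gives (a)⇒(b). Under the density assumption, Corollary 2.5 gives (a)⇒(c). Assume from now on that $\mathcal I(F)=\infty$. We use the versions (11), with $B=B_1$ and $u_n=u\circ H_n^{-1}$. All order symbols hold a.s.

*A reduction.* Let $v=u+e$ be a quantile function, where $e$ is bounded and equals a constant $\beta$ near both $0$ and $1$. Suppose that $L(1-)<1-\alpha<L(1)$. We claim that

$$(1-\alpha)Z_n=\sqrt n\int_0^1\big[\phi_1(\beta+u-u_n)-\phi_1(\beta)\big]\,dt+O(1). \tag{20}$$

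For $\theta\in(0,1/2)$, both $u$ and $u_n$ eventually map $[\theta,1-\theta]$ into a fixed bounded interval $V$. Hence

$$\int_\theta^{1-\theta}|u_n-u|\,dt\le\int_V|F_n-F|\,dx=O(n^{-1/2}). \tag{21}$$

By Markov's inequality, choosing $\theta$ small and then $M$ large makes $\limsup_n\ell\{|u_n-u|>M/\sqrt n\}$ smaller than both $L(1)-1+\alpha$ and $1-\alpha-L(1-)$. So the $(1-\alpha)$-quantiles of $|u_n-v|$ equal $1+O(n^{-1/2})$.

The functions (4) are uniformly Lipschitz on bounded sets. It follows that $(1-\alpha)Z_n=\sqrt n(J_{H_n,\iota}(1)-J(1))+O(1)$. This is (20) with $e$ in place of $\beta$, and (21) allows us to replace $e$ by $\beta$.

Let $\{t_i\}$ be the points at which $u$ jumps by at least $1$, and let

$$A=\{x:0<F(x)<1,\ F(x)\notin\{t_i\}\}.$$

Each set $\{F=t_i\}$ meets the unit neighborhood of $S_F$ in measure at most $2$. Thus

$$\mathcal I(F)\le\int_A\sqrt{F(1-F)}\,dx+2\sum_i\sqrt{t_i(1-t_i)},$$

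and one of the two terms is infinite.

*The integral is infinite.* Take any $e$ as in the reduction with $\beta=1$, for example $e\equiv1$. We have $1-\phi_1(1-y)\ge yI_{(0\le y\le1)}$. By Fubini's theorem,

$$\int_0^1\big[1-\phi_1(1+u-u_n)\big]\,dt\ge\int_A\ell\{t:F_n(x)<t\le F(x),\ u_n(t)-u(t)\le1\}\,dx.$$

Fix $x\in A$. Both $t$ and $H_n^{-1}(t)$ tend to $F(x)$, uniformly over $t\in(F_n(x),F(x)]$. The jump of $u$ at $F(x)$ is smaller than $1$, so the constraint $u_n(t)-u(t)\le1$ eventually holds on this whole interval. Fatou's lemma gives

$$\liminf_n\sqrt n\int_0^1\big[1-\phi_1(1+u-u_n)\big]\,dt\ge\int_AB(F(x))_-\,dx.$$

By (20) and Lemma A.3,

$$P(Z_n\to-\infty)\ge1/(4\pi). \tag{22}$$

*The series is infinite.* The $t_i$ then accumulate at $1$ or at $0$. In the first case choose $t_i>\alpha$ and $e=I_{(s,t_i]}$, with $0<s<t_i-\alpha$. In the second choose $t_i<1-\alpha$ and $e=-I_{(t_i,s]}$, with $t_i+\alpha<s<1$. In both cases $u+e$ is a quantile function and (20) applies with $\beta=0$.

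For every $i$ we have $|u_n-u|\ge1$ on the open interval between $t_i$ and $H_n(t_i)$. Any finite family of these intervals is eventually disjoint. Hence

$$\liminf_n\sqrt n\int_0^1\phi_1(u-u_n)\,dt\ge\sum_i|B(t_i)|.$$

By Lemma A.3, $Z_n\to+\infty$ with probability at least $1/(4\pi)$. This completes the proof of (b)⇒(a).

*Failure of* (c). Under the density assumption, $u$ is $C^1$ with $u'>0$, so the integral over $A$ is infinite. Let $\mathcal E$ be the set of continuous $e:[0,1]\to[0,2]$ such that $u+e$ is nondecreasing and

$$e(0)=e(1)=1,\qquad e\ge1\text{ on }[0,\alpha],\qquad e\le1\text{ on }[\alpha,1].$$

This is a closed convex subset of $C[0,1]$. Write $Z_n(e)$ for the statistic with $v=u+e$.

Let $\mathcal E_0$ consist of those $e\in\mathcal E$ that equal $1$ only at $0$, $\alpha$ and $1$. It is a $G_\delta$ set. It is nonempty, since it contains a piecewise linear function that decreases only on $[\alpha/2,(1+\alpha)/2]$, with sufficiently small slope. Convex combinations with this function show that $\mathcal E_0$ is dense. For $e\in\mathcal E_0$ we have $c_0=1$, and $L$ is continuous there.

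The elements of $\mathcal E$ that equal $1$ near $\{0,\alpha,1\}$ are also dense. Indeed, $e$ is approximated by $1+\operatorname{sgn}(e-1)(|e-1|-\theta)_+$ as $\theta\downarrow0$. This function belongs to $\mathcal E$, because the transformation applied to $e$ is nondecreasing and $1$-Lipschitz. Such elements satisfy $L(1-)<1-\alpha<L(1)$, and hence (22).

For a fixed sample, $Z_n(e)$ is continuous in $e$. Therefore the sets

$$\mathcal O_M=\{e\in\mathcal E:\ \sup_nP(Z_n(e)<-M)>1/(8\pi)\},\qquad M=1,2,\dots,$$

are open, and they are dense by (22). By Baire's theorem some $e$ belongs to $\mathcal E_0$ and to every $\mathcal O_M$. For this $e$, $L$ is continuous at $c_0$ but $\{Z_n\}$ is not bounded in probability. □

**LEMMA A.3.** *Let $\nu$ be a locally finite measure on $(0,1)$ with $\int\sqrt{t(1-t)}\,d\nu=\infty$, and let $B$ be a Brownian bridge. Then $P(\int B_-\,d\nu=\infty)\ge1/(4\pi)$.*

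PROOF. Let $Y_\theta$ and $m_\theta$ be the $\nu$-integrals of $B_-$ and of $\sqrt{t(1-t)}$ over $[\theta,1-\theta]$. Then $EY_\theta=m_\theta/\sqrt{2\pi}$, and $EY_\theta^2\le m_\theta^2/2$ by Minkowski's inequality. For small $\theta$, the Paley–Zygmund inequality gives

$$P(Y_\theta>EY_\theta/2)\ge\frac{(EY_\theta)^2}{4EY_\theta^2}\ge\frac1{4\pi}.$$

Since $m_\theta\to\infty$ as $\theta\downarrow0$, the claim follows. □

**PROOF (of Proposition 2.7).** Let $u(t)$ be the Cantor function evaluated at $\min(1,2t/(1-\alpha))$. The corresponding $F$ is purely atomic with support $[0,1]$, so $f=0$ a.e.

Let $\mathcal E'$ be the set of left continuous nondecreasing $e:(0,1)\to[1,2]$ that equal $1$ on $(0,1-\alpha]$. It is complete for the $L_2$ distance. Take $v=u+e$. By (1) and Minkowski's inequality, $\tau_\alpha^{1/2}$ is Lipschitz in $v$ for that distance. Hence each function $\gamma_n(e)=E\arctan Z_n(e)$ is continuous on $\mathcal E'$. We find its limit on two dense sets.

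First suppose that $e((1-\alpha)+)>1$. For the versions (11), $u_n\to u$ uniformly, and eventually $u_n=u$ on $[1-\alpha,1)$. The optimal empirical trimming therefore eventually retains exactly $(0,1-\alpha]$. Then

$$(1-\alpha)Z_n=2\sqrt n\int(F_n-F)\,dx+\sqrt n\int_0^1(u_n-u)^2\,dt.$$

The last term is at most $\sup|u_n-u|\cdot\sqrt n\int|F_n-F|\,dx$, which tends to zero. The limit of $Z_n$ is centered normal, so $\gamma_n(e)\to0$.

Next suppose that $e=1$ on $(0,1-\alpha+\theta)$ for some $\theta>0$. Then $L(1-)=0$ and $L(1)>1-\alpha$, so $\alpha$ is not exceptional. Since $u$ is continuous, (18) applies with $c=1$. Here $\delta_F=-1$ on $(0,1)$ and $f=0$, so the infimum defining $\Gamma_1$ is attained at $z=0$. We get

$$Z=-\frac2{1-\alpha}\int_0^1B_1(F(x))_-\,dx.$$

Thus $\gamma_n(e)$ tends to a strictly negative number that does not depend on $e$.

If $Z_n(e)$ converged in distribution for every $e\in\mathcal E'$, then $\gamma_n$ would converge pointwise to a function with no point of continuity. This is impossible for a sequence of continuous functions on a nonempty complete metric space, by Baire's theorem. □

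## References

Álvarez-Esteban, P. C., E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán (ABCM). Testing similarity through impartially trimmed Wasserstein distances. Manuscript.

Álvarez-Esteban, P. C., E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán (2008). Trimmed comparison of distributions. *J. Amer. Statist. Assoc. 103*, 697–704.

Álvarez-Esteban, P. C., E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán (2010). Assessing when a sample is mostly normal. *Comput. Statist. Data Anal. 54*, 2914–2925.

Álvarez-Esteban, P. C., E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán (2012). Similarity of samples and trimming. *Bernoulli 18*, 606–634.

Beare, B. K. and T. Kaji (2025). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. arXiv:2502.01254.

Berthet, P. and J.-C. Fort (2019). Weak convergence of empirical Wasserstein type distances. arXiv:1911.02389.

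Cárcamo, J. (2017). Integrated empirical processes in $L^p$ with applications to estimate probability metrics. *Bernoulli 23*, 3412–3436.

del Barrio, E., E. Giné, and C. Matrán (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab. 27*, 1009–1071.

del Barrio, E., A. González-Sanz, J.-M. Loubes, and D. Rodríguez-Vítores (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.

Hundrieser, S., M. Klatt, T. Staudt, and A. Munk (2022). A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790.

Munk, A. and C. Czado (1998). Nonparametric validation of similar distributions and assessment of goodness of fit. *J. Roy. Statist. Soc. Ser. B 60*, 223–241.

Politis, D. N. and J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist. 22*, 2031–2050.

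Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *J. Risk 2*(3), 21–41.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res. 30*, 169–186.

Stigler, S. M. (1973). The asymptotic distribution of the trimmed mean. *Ann. Statist. 1*, 472–477.
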